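\documentclass[10pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\title[The Garden of Eden Theorem for Kolmogorov Complexity]{A Short Proof of the Garden of Eden Theorem for Kolmogorov Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{prop}{Proposition}
\newtheorem{deff}{Definition}
\newtheorem{theor}{Theorem}

\begin{document}
\begin{abstract}
Let $\tau$ be a cellular automaton with a finite alphabet over an infinite computable amenable group. Alpeev proved that $\tau$ preserves asymptotic Kolmogorov complexity along a modest F\o lner sequence exactly when it satisfies the equivalent conditions of the Garden of Eden theorem. We give a short proof of this result. Its main step is a decoding: if $\tau$ is pre-injective, then the restrictions of $x$ and $\tau(x)$ to a finite set can be computed from each other, given the letters of both on the boundary of that set. The Garden of Eden theorem for these groups is not assumed, and is obtained along the way.
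\end{abstract}
\maketitle
keywords: cellular automata, amenable groups, pre-injectivity, Kolmogorov complexity

\section{Introduction}

Let $G$ be an infinite computable amenable group, let $A$ be a finite alphabet, and let $C$ denote plain Kolmogorov complexity. Fix a F\o lner sequence $\{F_n\}$ that is modest, meaning that $C(F_n)=o(\lvert F_n\rvert)$. The number of bits per cell needed to describe a configuration $x\in A^G$ is measured by its asymptotic complexity
\[
 hc(x)=\limsup_{n\to\infty}\frac{C(x|_{F_n})}{\lvert F_n\rvert}.
\]

Alpeev \cite[Theorem 3]{A12} determined which cellular automata preserve $hc$. He attributes the case of invertible automata over $\mathbb{Z}$ to Lindgren \cite{L87}. The answer extends the Garden of Eden theorem, which is due to Moore \cite{Mo62} and Myhill \cite{My63} for lattices and to Ceccherini-Silberstein, Mach\`\i{} and Scarabotti \cite{CMS} for amenable groups. In the form given in \cite[Theorem 5.8.1]{CAG}, that theorem says that surjectivity, pre-injectivity and maximal entropy of the image are equivalent. Alpeev showed that preservation of $hc$ is a fourth equivalent condition. We reprove the equivalence of all four, under the same hypotheses.

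The only earlier proof known to us is the one in \cite{A12}. To show that a pre-injective automaton preserves $hc$, it first proves that $hc$ cannot increase. It then turns a strict decrease into an exponential lower bound on the number of preimages along a subsequence, and contradicts pre-injectivity by the pigeonhole principle. We replace this whole chain by one decoding argument. For a pre-injective $\tau$ with a symmetric memory set $S$ containing the identity, it gives
\[
 \bigl\lvert C(x|_F)-C(\tau(x)|_F)\bigr\rvert=O\bigl(\lvert FS^2\setminus F\rvert+1\bigr)
\]
uniformly in the configuration $x$ and the finite set $F$. For the converse, \cite{A12} bounds complexity by entropy on effectively closed sets; the bound was later proved for all subshifts in \cite[Theorem 1.1]{A18}. We need neither result, because the words occurring in the image of an automaton can simply be listed. Finally, \cite{A12} quotes the Garden of Eden theorem. We close the cycle of implications with a single count instead.

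The ideas we use have the following sources. The fact that, under a pre-injective automaton, a word is determined by its image and boundary data goes back to Myhill's argument. Over lattices it was used to compare Shannon entropies by Kari and Taati \cite[Section 3.1]{KT}; see also \cite[Lemma 4.2]{MST} and \cite[Lemma 5]{T21}. Our decoding is the algorithmic version of that comparison. Testing the automaton on a configuration of maximal complexity, supplied by the Bernoulli measure, is Alpeev's plan for the converse. The final count is the classical one of Moore and Myhill, in the entropy form of \cite[Chapter 5]{CAG}. We choose disjoint translates for each F\o lner set separately, so no tiling of the group is needed.

Sections \ref{groups}, \ref{complexity} and \ref{automata} contain the definitions and the elementary facts about F\o lner sequences, complexity and cellular automata. The proof occupies section \ref{proof}. The decoding is proposition \ref{decoding}, the converse is proposition \ref{converse}, and the count is proposition \ref{count}. They are assembled in theorem \ref{main}. A reader who grants the Garden of Eden theorem, as \cite{A12} does, may skip proposition \ref{count}.

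\section{Computable groups and F\o lner sequences}\label{groups}

\begin{deff}
An infinite computable group is a group whose underlying set is $\mathbb{N}$ and whose multiplication is computable.
\end{deff}

From now on $G$ is such a group. The product of two finite subsets of $G$ is computable from these subsets.

\begin{deff}
Nonempty finite sets $F_n\subset G$ form a F\o lner sequence if $\lvert F_ng\,\Delta\,F_n\rvert=o(\lvert F_n\rvert)$ for each $g\in G$. The group is amenable if such a sequence exists.
\end{deff}

For a F\o lner sequence and a finite set $K\subset G$ we have
\begin{equation}\label{folner}
 \lvert F_nK\setminus F_n\rvert\leq\sum_{g\in K}\lvert F_ng\setminus F_n\rvert=o(\lvert F_n\rvert).
\end{equation}
In particular $\lvert K\rvert\leq\lvert F_nK\rvert\leq2\lvert F_n\rvert$ for large $n$. Since $K$ can be arbitrarily large, $\lvert F_n\rvert\to\infty$.

\section{Plain Kolmogorov complexity}\label{complexity}

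Logarithms are to base $2$, and $A$ is a nonempty finite set. Finite objects, such as numbers, strings, finite sets and finite maps, are encoded in the standard way. The complexity $C(u)$ of such an object is the length of its shortest binary description under a fixed optimal decompressor. Optimal means that any other partial computable decompressor shortens descriptions by at most an additive constant \cite[Theorem 2.1.1]{LV08}. We use only the following standard facts.

\begin{prop}\label{basic}
Plain complexity has these properties.
\begin{enumerate}
 \item $C(i)\leq\log i+O(1)$ for integers $i\geq1$, and $C(r)=O(\ell+1)$ for strings $r$ of $\ell$ letters from $A$.
 \item For each real $k$, fewer than $2^{k+1}$ objects of a given kind have complexity at most $k$.
 \item For a partial computable $f$, we have $C(f(u,v))\leq C(u)+2C(v)+O(1)$ on its domain.
\end{enumerate}
\end{prop}

\begin{proof}
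For (1), write the number, or each letter, in binary. For (2), count the binary strings of length at most $k$. For (3), describe $f(u,v)$ by a shortest description of $v$ with every bit doubled, followed by $01$ and a shortest description of $u$.
\end{proof}

\section{Cellular automata}\label{automata}

Elements of $A^G$ are called configurations. This space is compact in the product topology, and $G$ acts on it by the shifts $(tx)(g)=x(t^{-1}g)$. A word is a map from a finite subset of $G$ to $A$. As in \cite{A12}, the code of a word includes its domain. For $X\subset A^G$ we put $X|_F=\{x|_F : x\in X\}$.

\begin{deff}
A cellular automaton is a map $\tau\colon A^G\to A^G$ of the form
\[
 \tau(x)(g)=\mu\bigl((x(gs))_{s\in S}\bigr),
\]
with a finite memory set $S\subset G$ and a rule $\mu\colon A^S\to A$. It is pre-injective if distinct configurations that agree outside a finite set always have distinct images. Configurations outside $\tau(A^G)$ are its Garden of Eden configurations.
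\end{deff}

After enlarging $S$, we assume that $S=S^{-1}$ and that $S$ contains the identity. We write $S^2=SS$. The formula shows that $\tau$ is continuous and commutes with shifts. It also shows that, for finite $F$, the word $\tau(x)|_F$ is computable from $F$ and $x|_{FS}$.

\begin{prop}\label{local}
Let $x$ and $x'$ agree outside a finite set $F$. Then $\tau(x)=\tau(x')$ if and only if $\tau(x)|_{FS}=\tau(x')|_{FS}$. The latter condition involves only the restrictions of $x$ and $x'$ to $FS^2$.
\end{prop}

\begin{proof}
The image at $g$ depends only on the letters in $gS$. If $g\notin FS$, then $gS$ misses $F$, because $S=S^{-1}$. If $g\in FS$, then $gS\subset FS^2$.
\end{proof}

\section{Asymptotic complexity and entropy}\label{proof}

Fix a cellular automaton $\tau$ and put $Y=\tau(A^G)$. We begin with the decoding, which needs no amenability.

\begin{prop}\label{decoding}
If $\tau$ is pre-injective, there is a constant $c$ such that
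\[
 \bigl\lvert C(x|_F)-C(\tau(x)|_F)\bigr\rvert\leq c\,\bigl(\lvert FS^2\setminus F\rvert+1\bigr)
\]
for all $x\in A^G$ and all finite $F\subset G$.
\end{prop}

\begin{proof}
Put $y=\tau(x)$ and $B=FS^2\setminus F$. Let $r$ be the string of $2\lvert B\rvert$ letters that lists the values of $x$, and then of $y$, on the elements of $B$ in increasing order. By parts (1) and (3) of proposition \ref{basic}, it suffices to compute each of $x|_F$ and $y|_F$ from the other one and $r$, by algorithms independent of $x$ and $F$. Either word supplies $F$, hence $B$, and then $r$ supplies $x|_B$ and $y|_B$.

Given $x|_F$ and $r$, we therefore know $x|_{FS}$, and the rule yields $y|_F$.

Given $y|_F$ and $r$, we know $y|_{FS}$ and $x|_B$. Search the finite set $A^{FS^2}$ for a word $u$ that equals $x$ on $B$ and that the rule sends to $y|_{FS}$. The search succeeds, since $x|_{FS^2}$ is such a word. To see that it is the only one, extend $u$ by the values of $x$ outside $FS^2$ to a configuration $x'$. Then $x'$ agrees with $x$ outside $F$, and $\tau(x')=\tau(x)$ by proposition \ref{local}. Pre-injectivity gives $x'=x$. So the algorithm can output $u|_F=x|_F$.
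\end{proof}

For the rest of the paper $G$ is amenable, and $\{F_n\}$ is a modest F\o lner sequence, that is, $C(F_n)=o(\lvert F_n\rvert)$. The sequence need not be computable or increasing.

\begin{deff}
The asymptotic complexity of $x\in A^G$ and the entropy of a nonempty set $X\subset A^G$ are
\[
 hc(x)=\limsup_{n\to\infty}\frac{C(x|_{F_n})}{\lvert F_n\rvert},\qquad
 h(X)=\limsup_{n\to\infty}\frac{\log\bigl\lvert X|_{F_n}\bigr\rvert}{\lvert F_n\rvert}.
\]
\end{deff}

Clearly $h(X)\leq h(A^G)=\log\lvert A\rvert$.

\begin{prop}\label{converse}
If $hc(\tau(x))=hc(x)$ for all $x\in A^G$, then $h(Y)=\log\lvert A\rvert$.
\end{prop}

\begin{proof}
Given a finite set $F$, we can list $Y|_F$ without repetitions by applying the rule to all words on $FS$. Any word $\tau(x)|_F$ is computable from its position in this list and $F$. So proposition \ref{basic} gives
\[
 C(\tau(x)|_F)\leq\log\bigl\lvert Y|_F\bigr\rvert+2C(F)+O(1).
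\]
By modesty, $hc(\tau(x))\leq h(Y)$ for every $x$.

Let $E_n$ be the set of $x$ with $C(x|_{F_n})>\lvert F_n\rvert\log\lvert A\rvert-2$. By part (2) of proposition \ref{basic}, its uniform Bernoulli measure is at least $1/2$. The sets $\bigcup_{n\geq m}E_n$ decrease with $m$ and have measure at least $1/2$, so they have a common point $x$. This point lies in infinitely many $E_n$, whence
\[
 \log\lvert A\rvert\leq hc(x)=hc(\tau(x))\leq h(Y).\qedhere
\]
\end{proof}

\begin{prop}\label{count}
If $\tau$ is not surjective, or is not pre-injective, then $h(Y)<\log\lvert A\rvert$.
\end{prop}

\begin{proof}
In either case $\lvert A\rvert\geq2$. Say that a word $p\in A^D$ occurs in a configuration $z$ at $t$ if $z(td)=p(d)$ for all $d\in D$. We choose a finite set $D\supset S$ and a word $p\in A^D$ as follows.

(a) If $\tau$ is not surjective, the compact set $Y$ misses some cylinder. So there are a finite $D$, which we may enlarge to contain $S$, and a word $p\in A^D\setminus Y|_D$. As $Y$ is shift-invariant, $p$ occurs nowhere in any element of $Y$.

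(b) If $\tau$ is not pre-injective, take $x\neq x'$ with $\tau(x)=\tau(x')$ that agree outside a finite set $K$ containing the identity. Put $D=KS^2$, $p=x|_D$ and $q=x'|_D$, so that $q\neq p$. Replacing an occurrence of $p$ by $q$ in any configuration does not change its image. For an occurrence at the identity this is proposition \ref{local} with $F=K$, and the general case follows by shifting.

Now let $T$ be a maximal subset of $F_n$ such that the sets $tD$, $t\in T$, are pairwise disjoint. For each $g\in F_n$ the set $gD$ meets one of them. Hence $F_n\subset TDD^{-1}$ and $\lvert T\rvert\geq\lvert F_n\rvert/\lvert D\rvert^2$. Let $Z$ be the set of configurations in which $p$ occurs at no $t\in T$. In case (a), $Y\subset Z$. In case (b), $Y=\tau(Z)$, because the occurrences of $p$ at points of $T$ are disjoint and can be replaced by $q$ one after another. Since $F_n\subset F_nS\subset F_nD$, both cases give
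\[
 \bigl\lvert Y|_{F_n}\bigr\rvert\leq\bigl\lvert Z|_{F_nD}\bigr\rvert
 =\lvert A\rvert^{\lvert F_nD\rvert}\bigl(1-\lvert A\rvert^{-\lvert D\rvert}\bigr)^{\lvert T\rvert}.
\]
The equality holds because exactly one word is excluded on each of the disjoint sets $tD\subset F_nD$. By \eqref{folner}, $\lvert F_nD\rvert/\lvert F_n\rvert\to1$, and so
\[
 h(Y)\leq\log\lvert A\rvert+\lvert D\rvert^{-2}\log\bigl(1-\lvert A\rvert^{-\lvert D\rvert}\bigr)<\log\lvert A\rvert.\qedhere
\]
\end{proof}

\begin{theor}[Alpeev \cite{A12}]\label{main}
Let $G$ be an infinite computable amenable group, $A$ a finite alphabet and $\tau\colon A^G\to A^G$ a cellular automaton. Let $h$ and $hc$ be taken along a F\o lner sequence with $C(F_n)=o(\lvert F_n\rvert)$. Then these four conditions are equivalent:
\begin{enumerate}
 \item $\tau$ is surjective, that is, it has no Garden of Eden configuration;
 \item $\tau$ is pre-injective;
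 \item $h(\tau(A^G))=h(A^G)$;
 \item $hc(\tau(x))=hc(x)$ for all $x\in A^G$.
\end{enumerate}
\end{theor}

\begin{proof}
Under (2), proposition \ref{decoding} and \eqref{folner} give $C(x|_{F_n})-C(\tau(x)|_{F_n})=o(\lvert F_n\rvert)$, and (4) follows. By proposition \ref{converse}, (4) implies (3). By proposition \ref{count}, (3) implies both (1) and (2). Finally, (1) trivially implies (3).
\end{proof}

\end{document}
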